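# Worst-case and smoothed behavior of central paths in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add to the objective of a strictly feasible convex program in $n\ge 2$ variables a linear term drawn uniformly from $[-\sigma,\sigma]^n$, and measure the part of the logarithmic central path that lies in a fixed cube and has barrier parameter $\mu\le1$. For data of Gevrey order $s$, with fixed numbers of variables and constraints, the expected length is $O(\log^{s(n-1)}(1/\sigma))$ and the expected total curvature for $\mu\ge\sigma$ is $O(\log^{sn}(1/\sigma))$. Both exponents are optimal. For $C^2$ data the optimal order of the expected length is $\sigma^{-1/2}$. Without perturbation, the graph of any bounded continuous function is a central path, with data in any prescribed non-quasianalytic Denjoy–Carleman class. We also bound the expected number of Newton steps of a path-following method, for a convex objective with bounded third derivative on a bounded set with a self-concordant barrier.

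**Key words.** Central path – Convex optimization – Smoothed analysis – Total curvature – Gevrey classes

## 1. Introduction

A barrier method approaches the solution of a constrained problem along a curve of unconstrained minimizers, the central path [11]. For linear programs much is known about the shape of this curve. Dedieu, Malajovich and Shub [8] bound its total curvature linearly in the dimension, on average over the signs of the constraints. Allamigeon, Benchimol, Gaubert and Joswig [2] show that the worst case is exponential. For nonlinear programs, the complexity theory of Nesterov and Nemirovskii [20] requires self-concordance.

For general convex data the known results are qualitative. Monteiro and Zhou [18] prove convergence of the path when the data are analytic, and Graña Drummond and Peterzil [13] obtain such results from o-minimality. Gilbert, Gonzaga and Karas [12] construct $C^\infty$ programs in the plane whose paths are zig-zags of infinite length or antennas with infinitely many branches. They point out that a method which must negotiate every turn may never reach the optimal set. Further counterexamples are due to Bolte and Pauwels [5].

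These examples raise three questions. How bad can a central path be? At which regularity does the bad behavior stop? How much of it survives a small change in the data?

The first two have complete answers. For the problem format of [12], every bounded convex-valued map with closed graph is the central path of a smooth convex objective (Theorem 1). The objective can be taken in any non-quasianalytic Denjoy–Carleman class. In a quasianalytic class, by contrast, the path of a strictly feasible program with a nonempty bounded solution set always converges (Theorem 2).

The third question is our main subject. Sard's theorem shows that almost every perturbation gives a smooth path, as in the homotopies of Chow, Mallet-Paret and Yorke [6], but it gives no bound. We seek bounds in the sense of the smoothed analysis of Spielman and Teng [22], which was applied to interior point methods for linear programming in [9]. Fix the numbers $n\ge2$ of variables and $m$ of constraints, assume Slater's condition, and observe the path in a fixed cube. After a random linear perturbation of size $\sigma$, the largest possible expected values have the following orders.

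| Data | Length, $0<\mu\le1$ | Total curvature, $\sigma\le\mu\le1$ |
|---|---|---|
| $C^2$ | $\sigma^{-1/2}$ | not considered |
| Gevrey of order $s\ge1$, with fixed constants | $\log^{s(n-1)}(1/\sigma)$ | $\log^{sn}(1/\sigma)$ |

The upper bounds are Theorems 3 and 5, and the matching examples are Theorems 6 and 7. Thus for $s>1$ the path is arbitrary in the worst case, but only polylogarithmically many of its turns survive on average. For $C^k$ data with $2<k<\infty$ we obtain upper and lower bounds that do not match. Finally, Theorem 8 shows that, on average, Newton path-following needs no compatibility between the objective and a self-concordant barrier.

Several ideas are borrowed. Paying for small nonconvex terms with strict convexity in one variable comes from [12]. Inverse theorems for minimizers, without smoothness, are due to Komiya [16] and to Baes, Diehl and Necoara [3]. Section 5 uses Yomdin's method of estimating the fibers of a smooth map through its Taylor polynomials [23], together with integral geometry and Bézout's theorem as in [8]. Example 1 is modeled on Nesterov's Chebyshev–Rosenbrock function [15].

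## 2. Background

Let $n\ge2$, $m\ge1$ and $p\in\mathbb R^n$. We study

$$\text{minimize } f(x)+p^\top x\quad\text{subject to } c_i(x)\ge0,\quad i=1,\dots,m. \tag{1}$$

Set $B=-\sum_i\log c_i$. A point is *central* for $\mu>0$ if it minimizes $f(x)+p^\top x+\mu B(x)$.

In Sections 4 to 6 we observe the path in $Q=[-1,1]^n$ and for $\mu\le1$. Any bounded piece of a path can be brought there by scaling. **Our standing assumption is that the data are $C^2$ near $Q$ and that $f$ and the $-c_i$ are convex on $Q$.** On the set of pairs $(x,\mu)$ with $x\in\operatorname{int}Q$, $c(x)>0$ and $0<\mu\le1$, define

$$\Psi(x,\mu)=-\nabla f(x)-\mu\nabla B(x),\qquad \Gamma(p)=\Psi^{-1}(p).$$

So $\Gamma(p)\subset\mathbb R^{n+1}$ is the central path together with its parameter. Its one-dimensional Hausdorff measure is denoted by $\ell(p)$. This counts antenna branches and dominates the length of the path in $x$-space. For $C^\infty$ data, $\Gamma(p)$ is a smooth curve for almost every $p$, by Sard's theorem. We then write $\kappa_\varepsilon(p)$ for the total curvature of its part with $\mu\ge\varepsilon$.

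Expectations refer to $p$ uniform on $\sigma Q$, with $0<\sigma\le1/2$. Put

$$H=\nabla^2f+\mu\nabla^2B,\qquad b=\nabla B,\qquad A=(-\operatorname{adj}(H)\,b,\ \det H).$$

Up to sign, the entries of $A$ are the maximal minors of $D\Psi=-[H\ \ b]$, and $D\Psi\,A=0$. With $S=\Psi^{-1}(\sigma Q)$, the coarea formula [10] gives, for measurable $g\ge0$,

$$\mathbb E\int_{\Gamma(p)}g\,d\mathcal H^1=(2\sigma)^{-n}\int_S g\,|A|\,dx\,d\mu. \tag{2}$$

For $k\ge1$, let $M_k$ bound on $Q$ all partial derivatives of order $k$ of $f$ and the $c_i$. We use the following conditions only where stated:

$$c_i(\bar x)\ge\gamma>0\quad\text{for some }\bar x\in Q\text{ and all }i, \tag{3}$$

$$M_k\le M^k(k!)^s\quad\text{for all }k\ge1. \tag{4}$$

The first is Slater's condition. The second defines Gevrey data of order $s\ge1$; for $s=1$ the data are analytic.

We need two forms of Bézout's theorem [19]. A system of $l$ polynomial equations of degree at most $D$ in $l$ unknowns has at most $D^l$ nondegenerate solutions. If the degree is at most $D'$ in one unknown and at most $D$ jointly in the others, there are at most $lD'D^{l-1}$.

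## 3. The worst case

In this section $p=0$ and the data are defined on $\mathbb R^n$. Let $(W_k)$ be a sequence with $W_0=1$ such that $W_k/k!$ is nondecreasing and log-convex. The Denjoy–Carleman class $C\{W\}$ consists of the smooth functions $g$ that satisfy $|\partial^\alpha g|\le C^{|\alpha|+1}W_{|\alpha|}$ on each compact set, with $C$ depending on the set.

The class is *quasianalytic* if $\sum W_k/W_{k+1}=\infty$. In that case a function of one variable in the class that is constant on an interval is constant everywhere [14, §1.3]. The Gevrey classes of order $s>1$ are not quasianalytic.

We first take the format of [12], with $(x,y)\in\mathbb R^{n-1}\times\mathbb R$:

$$\text{minimize } F(x,y)\quad\text{subject to } y\ge0. \tag{5}$$

For convex $F$, the map $y\mapsto\operatorname{argmin}_xF(x,y)$ has convex values and a closed graph. For bounded paths there is no other restriction.

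**Theorem 1.** *Suppose that $C\{W\}$ is not quasianalytic. Let $\chi$ assign to each $y\in(0,1]$ a nonempty convex subset of $\mathbb R^{n-1}$, and let its graph be bounded and closed in $\mathbb R^{n-1}\times(0,1]$. Then there is a convex $F\in C\{W\}$ such that*

$$\operatorname{argmin}_xF(x,y)=\chi(y),\qquad \min_xF(x,y)=y^2\qquad(0<y\le1).$$

*Problem (5) has a nonempty compact solution set. Its central points for $\mu\le2$ form the set $\chi(y)\times\{y\}$, where $y=\sqrt{\mu/2}$.*

*Proof.* Choose positive $t_j\to\infty$ such that $a_j=t_jW_j/W_{j+1}$ is summable. The infinite convolution $u$ of the uniform densities on the intervals $[0,a_j]$ is a smooth probability density. Its support starts at $0$, and $|u^{(k)}|\le2^k/(a_0\cdots a_k)$ [14, Theorem 1.3.5].

Let $g''=u$, with $g=0$ on $(-\infty,0]$. Then $g$ is convex, $g>0$ on $(0,\infty)$, and $0\le g'\le1$. Since $t_j\to\infty$, for every $h\in(0,1)$ there is $C_h$ with $|g^{(k)}|\le C_hh^kW_k$ for all $k\ge1$.

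Let $q$ be a quadratic polynomial. Along any line,

$$(g\circ q)^{(k)}=\sum_{i\le k/2}\frac{k!}{i!\,(k-2i)!}\,g^{(k-i)}(q)\,(q')^{k-2i}(q''/2)^i.$$

Monotonicity of $W_k/k!$ gives $k!\,W_{k-i}/(i!(k-2i)!)\le2^kW_k$, and $h^{k-i}\le h^{k/2}$. Taking $h$ small shows that

$$\|g\circ q\|_R:=\sup_{k\ge0}\ \sup_{|z|\le R}\|D^k(g\circ q)(z)\|/W_k<\infty\quad\text{for every }R.$$

Here we use that the Euclidean norm of a symmetric multilinear form is attained on the diagonal.

Take the closure of the graph of $\chi$ and replace its slice at $y=0$ by the convex hull of that slice. The result $\Sigma$ is compact and has convex slices. Let $(x_0,y_0)\notin\Sigma$ with $y_0\in[0,1]$. Choose an affine function $l$ that is positive at $x_0$ and negative on the slice of $\Sigma$ at $y_0$. By compactness, $l$ is negative on nearby slices. Hence, for large $K>0$,

$$q(x,y)=l(x)-K(y-y_0)^2$$

is nonpositive on $\Sigma$ and positive at $(x_0,y_0)$. Countably many such polynomials $q_j$, $j\ge1$, have positivity sets that cover $(\mathbb R^{n-1}\times[0,1])\setminus\Sigma$.

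Choose $\eta_j>0$ with $\eta_j(\|g\circ q_j\|_j+K_j)\le2^{-j}$, and set

$$F(x,y)=y^2+\sum_j\eta_j\,g(q_j(x,y)).$$

Then $F\in C\{W\}$. If $e$ is the unit vector along $y$,

$$\nabla^2(g\circ q_j)=g''(q_j)\nabla q_j\nabla q_j^\top-2K_jg'(q_j)\,ee^\top\succeq-2K_j\,ee^\top,$$

so $F$ is convex. Finally $F\ge y^2$ everywhere, and for $y\in[0,1]$ equality holds exactly on $\Sigma$. Since $y^2-\mu\log y$ is minimized at $\sqrt{\mu/2}$, all the assertions follow. □

In particular the path may be nowhere differentiable, or its $x$-component may fill a cube, even on a compact range of $\mu$.

**Theorem 2.** *Consider the convex programs with data in $C\{W\}$, a strictly feasible point and a nonempty bounded solution set. Their central paths all converge as $\mu\to0$ if and only if $C\{W\}$ is quasianalytic. In that case each path is single-valued and has finite length on $(0,1]$.*

*Proof.* If the class is not quasianalytic, apply Theorem 1 to $\chi(y)=\{\sin(1/y)\}$.

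Suppose that it is quasianalytic. The sublevel sets of $f$ on the feasible set are compact, central points exist for every $\mu$, and their objective values are within $m\mu$ of the optimum [11]. So the path for $\mu\le1$ lies in a box.

If two central points shared a parameter, each convex summand of $f+\mu B$ would be affine on the segment between them. A concave function with an affine logarithm is constant. Thus the $c_i$, and then $f$, would be constant on the segment. By quasianalyticity they would be constant on a whole line, contradicting compactness. The path is therefore single-valued, and hence continuous.

Rolin, Speissegger and Wilkie [21] prove that the restrictions to boxes of the functions of a quasianalytic class $C\{W\}$ generate an o-minimal structure. The path is defined in this structure by its optimality conditions. As in [13] and [4], the monotonicity theorem now applies: each coordinate is monotone on each of finitely many intervals covering $(0,1]$. This gives finite length and convergence. □

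## 4. A bound from convexity alone

We return to the perturbed problem. The first lemma expresses the bounded variation of monotone maps [1].

**Lemma 1.** *Let $G$ be convex and $C^2$ on an open convex subset of $Q$. Then $-\nabla G$ maps the set $\{\det\nabla^2G>0\}$ diffeomorphically onto an open set $V$, and its inverse $x(p)$ satisfies*

$$\mathbb E\left[\mathbf 1_V(p)\operatorname{tr}\nabla^2G(x(p))^{-1}\right]\le n/\sigma.$$

*Proof.* If two points have the same gradient, $G$ is affine between them and its Hessian is singular at both. This proves injectivity, and $Dx(p)=-\nabla^2G^{-1}$.

By convexity, $x_j(p)$ is nonincreasing on the intersection of $V$ with any line parallel to the $j$th axis. Its values lie in $[-1,1]$, so the integral of $(\nabla^2G^{-1})_{jj}$ along such a line is at most $2$. Divide by $2\sigma$, average over the lines and sum over $j$. □

**Theorem 3.** *Under the standing assumption, for $0<\mu_1\le1$, the part of $\Gamma(p)$ with $\mu\le\mu_1$ has expected length at most $\mu_1+2\sqrt{mn\mu_1/\sigma}$. In particular,*

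$$\mathbb E\,\ell\le1+2\sqrt{mn/\sigma}.$$

*Proof.* Convexity and the Cauchy–Schwarz inequality give

$$H\succeq\mu\sum_i\frac{\nabla c_i\nabla c_i^\top}{c_i^2}\succeq\frac\mu m\,bb^\top.$$

Thus $b$ lies in the range of $H$, and $A=0$ wherever $H$ is singular. Elsewhere $b^\top H^{-1}b\le m/\mu$, so

$$|A|\le\det H\,(1+|H^{-1}b|)\le\det H\left(1+\sqrt{(m/\mu)\operatorname{tr}H^{-1}}\right).$$

Insert this in (2). For fixed $\mu$, change variables from $x$ to $p=\Psi(x,\mu)$, which absorbs the factor $\det H$. Lemma 1 and Jensen's inequality bound the normalized inner integral by $1+\sqrt{mn/(\mu\sigma)}$. Now integrate over $\mu\in(0,\mu_1]$. □

Since $A=0$ on any segment of central points with a common parameter, (2) also shows that antenna branches occur with probability zero.

## 5. Bounds from smoothness

We compare $\Gamma(p)$ with algebraic curves. The comparison is made under the integral in (2), so we never need the two curves to be close to each other.

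### 5.1. Polynomial models

Let the data be $C^k$, with $k\ge2$. Divide $Q$ into $(2/r)^n$ cells of side $r\le1/n$, and put $\omega=k/r$. On each cell, replace the data by their Taylor polynomials of degree $k-1$ at the center. Objects formed from these polynomials carry a tilde. The error in a derivative of order $j\le k$ is at most

$$e_j=M_k(nr)^{k-j}/(k-j)!\,.$$

We have $e_0\le e_1\le\dots\le e_k$ and $e_2\le\omega e_1$. From $l!\ge(l/3)^l$ we see that, for $j\le3$, $k>j$ and $\eta>0$, we can choose $r$ so that

$$e_j\le\eta,\qquad \omega\le C_n\left(k+(M_k/\eta)^{1/(k-j)}\right). \tag{6}$$

The barrier amplifies these errors near the boundary, and Slater's condition limits the amplification. At a point of $S$ put $\lambda_i=\mu/c_i(x)$ and $p=\Psi(x,\mu)$. Under (3), concavity gives

$$2n(M_1+1)\ge(\nabla f(x)+p)^\top(\bar x-x)=\sum_i\lambda_i\nabla c_i(x)^\top(\bar x-x)\ge\gamma\sum_i\lambda_i-m\mu.$$

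Therefore

$$\mu/c_i\le\Lambda:=(m+2n(M_1+1))/\gamma\quad\text{on }S. \tag{7}$$

We write $S_\varepsilon=S\cap\{\mu\ge\varepsilon\}$.

### 5.2. Length

**Theorem 4.** *Let the data be $C^k$, $k\ge2$, and satisfy (3). Then*

$$\mathbb E\,\ell\le C\left(k+(M_k/\sigma^3)^{1/(k-1)}\right)^{n-1},$$

*where $C$ depends only on $n,m,\gamma,M_1,M_2$, and not on $k$. If the constraints are affine, (3) is unnecessary, $\sigma^3$ may be replaced by $\sigma$, and $C$ depends only on $n$ and $m$.*

*Proof.* By Theorem 3, the part of the path with $\mu\le\sigma$ contributes at most $1+2\sqrt{mn}$. It remains to integrate $|A|$ over $S_\sigma$.

Use (6) to obtain $e_1\le\sigma^3/C_0$, with $C_0$ a large constant. On $S_\sigma$, (7) gives $\mu/c_i\le\Lambda$ and $1/c_i\le\Lambda/\sigma$, so $\tilde c_i\ge c_i/2>0$. The error in $\nabla c_i/c_i$ is at most $Ce_1/\sigma^2$. The same holds for $\mu\nabla c_i\nabla c_i^\top/c_i^2$. The error in $\mu\nabla^2c_i/c_i$ is at most $C(e_2+e_1/\sigma)$. Hence, entry by entry on $S_\sigma$,

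$$|\Psi-\tilde\Psi|\le\sigma,\qquad|\partial_\mu(\Psi-\tilde\Psi)|\le\sigma,\qquad|\partial_{x_j}(\Psi-\tilde\Psi)|\le\sigma\omega. \tag{8}$$

For affine constraints $\tilde c_i=c_i$, and $e_1\le\sigma$ is enough for (8).

Consider an $l\times l$ minor $\Delta$ of $D\tilde\Psi$. Let $l'$ of its columns correspond to coordinates of $x$, so that $l'$ is $l$ or $l-1$. Fix a cell and the variables that do not label these columns. Then $\Delta$ is the Jacobian of a map between open subsets of $\mathbb R^l$, whose values on $S_\sigma$ lie in $[-2\sigma,2\sigma]^l$.

After multiplication by $\prod_i\tilde c_i$, the equations of a fiber of this map have degree at most $(m+1)k$ in $x$ and at most one in $\mu$. By Bézout's theorem, each value has at most $Ck^{l'}$ nondegenerate preimages. Apply the area formula and then integrate over the fixed variables. This bounds the integral of $|\Delta|$ over the cell by $Ck^{l'}\sigma^lr^{n-l'}$. Summing over the cells,

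$$\int_{S_\sigma}|\Delta|\le C\sigma^l\omega^{l'}. \tag{9}$$

This also holds for the empty minor $\Delta=1$.

Each of the first $n$ entries of $A$ is a minor of $D\Psi$ formed from the $\mu$-column and $n-1$ other columns. Expand it using $D\Psi=D\tilde\Psi+D(\Psi-\tilde\Psi)$. Each term is a minor $\Delta$ as above times a complementary minor of the error. By (8), the latter is at most $C\sigma^{n-l}\omega^{n-1-l'}$. By (9), each term has integral at most $C\sigma^n\omega^{n-1}$.

The last entry of $A$ is $\det H$, whose integral is at most $(2\sigma)^n$ by the injectivity in Lemma 1. The result follows from (2) and (6). □

### 5.3. Gevrey data and total curvature

We can now prove the main upper bounds.

**Theorem 5.** *Let the data satisfy (3) and (4). For $0<\varepsilon\le\sigma\le1/2$,*

$$\mathbb E\,\ell\le C\log^{s(n-1)}(1/\sigma),\qquad\mathbb E\,\kappa_\varepsilon\le C\log^{sn}(1/\varepsilon),$$

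*where $C$ depends only on $n,m,s,M,\gamma$.*

*Proof.* The first bound is Theorem 4 with $k=\lceil\log(1/\sigma)\rceil+1$.

For the second, let $\tau=A/|A|$ where $A\neq0$. This is the unit tangent of the path, and the curvature is $|D\tau\,\tau|$. By (2),

$$\mathbb E\,\kappa_\varepsilon=(2\sigma)^{-n}\int_{S_\varepsilon}Z,\qquad Z=|(I-\tau\tau^\top)\,DA\,\tau|, \tag{10}$$

where $Z=0$ if $A=0$. The Jacobian in (2) has cancelled the denominator of the curvature, so $Z\le\|DA\|$ even near singular points.

*Choice of the model.* The entries of $\Psi$, $A$ and $DA$ are fixed polynomials in $\mu$, the $1/c_i$, and the derivatives of the data of orders one to three. By (7), there is an integer $a=a(n)$ such that $\|DA\|\le C\varepsilon^{-a}$ on $S_\varepsilon$. Enlarging $a$, the errors in $\Psi$, $A$ and $DA$ are at most $Ce_3\varepsilon^{-a}$ there, provided that $e_3\le\min\{1,\varepsilon/(2\Lambda)\}$.

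Put $\delta=\varepsilon^{n+a}$. Apply (6) with $j=3$, $k=\lceil\log(1/\varepsilon)\rceil+4$ and $\eta=\delta^2\varepsilon^a/C_0$, for a large constant $C_0$. Then all three errors are at most $\delta^2$, and (4) gives

$$\omega\le C\log^s(1/\varepsilon). \tag{11}$$

*Points with $|A|<\delta$.* Here $|\tilde A|\le2\delta$ and $Z\le\|D\tilde A\|+\delta^2$. On a coordinate line in a cell, each entry $\tilde A_i$ is a rational function of degree at most $Ck$. The integral of the absolute value of its derivative over $\{|\tilde A_i|\le2\delta\}$ is therefore at most $Ck\delta$. Integrating over the lines and summing over the cells, these points contribute at most $C\delta\omega\le C\sigma^n\omega$ to the integral in (10).

*Points with $|A|\ge\delta$.* Here $\tilde A\ne0$ and $|\tau-\tilde\tau|\le2\delta$. Thus

$$Z\le\tilde Z+\delta^2+C\delta\varepsilon^{-a}\le\tilde Z+C\sigma^n.$$

By the coarea formula, the integral of $\tilde Z$ over the part of $S_\varepsilon$ above one cell is at most the integral, over $p\in2\sigma Q$, of the total curvature of the curve

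$$\{\tilde\Psi=p,\ \tilde A\ne0,\ \tilde c>0\}.$$

The total curvature of a curve is $\pi$ times the mean number of points where its tangent is orthogonal to a uniform random unit vector $v$ (see [17, 8]). For almost every $v$ these zeros are simple, by Sard's theorem. They are then nondegenerate solutions of

$$\tilde\Psi=p,\qquad v^\top\tilde A=0.$$

After clearing denominators, these $n+1$ equations have degree at most $Ck$ in $x$ and at most $n$ in $\mu$. So there are at most $Ck^n$ such solutions. Summing over the cells gives $\int_{S_\varepsilon}\tilde Z\le C\sigma^n\omega^n$.

Together these estimates give $\mathbb E\,\kappa_\varepsilon\le C\omega^n$, and (11) completes the proof. □

## 6. Examples attaining the bounds

Section 5 made little use of convexity. We now show that for Gevrey data convexity cannot improve its bounds. In both examples the only constraint is $x_0\ge0$, so that (3) holds with $\gamma=1$.

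### 6.1. A cascade of zig-zags

*Example 1.* Let $d\ge0$, let $N_1,\dots,N_d\ge60$, and let $a_0,\dots,a_d$ be positive, with $a_0\le1$ and $a_{j-1}=16N_j^2a_j$. Define

$$f_d(x_0,\dots,x_d)=\frac12\sum_{j=0}^da_jx_j^2-\frac12\sum_{j=1}^da_j\sin x_j\,\sin(N_jx_{j-1}).$$

Each variable drives the next one, which is too lightly weighted to act back on it appreciably. □

Consider a curve parameterized by $x_0\in[1/4,3/4]$, and call this interval the *sweep* of $x_0$. For $j\ge1$, a sweep of $x_j$ is a subinterval of a sweep of $x_{j-1}$ on which $x_j$ stays in $[-1/4,1/4]$ and passes from one end to the other.

**Lemma 2.** *The Hessian of $f_d$ is at least $\frac14\operatorname{diag}(a_j)$ everywhere, and $|\partial_0f_d-a_0x_0|\le a_0/32$. Let a continuous curve parameterized by $x_0\in[1/4,3/4]$ satisfy $|\partial_jf_d|\le a_d/32$ for $j=1,\dots,d$. Then $|x_j|\le9/16$ for these $j$, and $x_d$ has at least $\prod_j(N_j/8)$ sweeps with disjoint interiors.*

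*Proof.* The second derivative of $\sin u\sin v$ in the direction $(h,h')$ is at most $h^2+h'^2$ in absolute value. This gives the Hessian bound.

The term of index $j+1$ in the second sum contributes at most $a_{j+1}N_{j+1}/2\le a_j/32$ to $|\partial_jf_d|$. This proves the bound on $\partial_0f_d$. It also gives, along the curve and for $j\ge1$,

$$\left|x_j-\tfrac12\cos x_j\,\sin(N_jx_{j-1})\right|\le1/16. \tag{12}$$

Hence $|x_j|\le9/16$ and $\cos x_j>0.8$. It follows that $\pm x_j>1/4$ whenever $\sin(N_jx_{j-1})=\pm1$.

During a sweep of $x_{j-1}$, the argument $N_jx_{j-1}$ crosses an interval of length $N_j/2$. This produces at least $N_j/(2\pi)-2\ge N_j/8$ sweeps of $x_j$. □

**Theorem 6.** *Fix $n,k\ge2$ and put*

$$\alpha=\tfrac12\left(1-(1-2/k)^{n-1}\right).$$

*There is $c>0$ with the following property. For all small $\sigma$, some convex program in $n$ variables, with one linear constraint and $M_1,\dots,M_k\le n$, has $\ell(p)\ge c\,\sigma^{-\alpha}$ for every $p\in\sigma Q$.*

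*Proof.* Take $f=f_d$ with $a_d=32\sigma$. For each $x_0\in[1/4,3/4]$, minimize $f+p^\top x$ over the other variables. The resulting curve is continuous and satisfies the hypothesis of Lemma 2. Its points are central for

$$\mu=x_0(\partial_0f+p_0)\in[a_0/32,\,1], \tag{13}$$

because $|\partial_0f+p_0-a_0x_0|\le a_0/16$. Therefore

$$\ell(p)\ge\tfrac12\prod_j(N_j/8)=\tfrac12\,32^{-d}\sqrt{a_0/a_d}.$$

For $k\ge3$, take $d=n-1$ and define $N_j=a_j^{-1/k}$ successively for $j=d,\dots,1$. Then $a_{j-1}=16a_j^{1-2/k}$, and the requirements of Example 1 hold for small $\sigma$. The derivatives of orders $1$ to $k$ are bounded on $Q$ by $1+d/2$. Since $a_0\ge a_d^{(1-2/k)^d}$, the bound follows.

For $k=2$, take $d=1$, $a_0=1$ and $N_1=(512\sigma)^{-1/2}$, and add to $f$ half the square of each remaining variable. □

The case $k=2$ shows that the exponent of $\sigma$ in Theorem 3 is optimal.

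### 6.2. A cascade with staircases

The curvature bound of Theorem 5 exceeds the length bound by a factor $\log^s(1/\sigma)$. To attain it, we make the last variable almost stop many times during each sweep.

*Example 2.* Fix $n\ge2$ and $s\ge1$. For small $\sigma$, put

$$d=n-2,\qquad N=\frac14\left(\frac{\log(1/\sigma)}{4s}\right)^s.$$

Take $f_d$ with all $N_j=N$ and $a_d=\sigma^{1/3}$. Introduce one more variable $z$, and set

$$w=N\left(z-\tfrac12\sin Nx_d\right),\qquad T=\tfrac12w^2+\tfrac14w^4-w\sin Nz-2\cos Nz.$$

The objective is $f=f_d+\sigma^{2/3}T$. □

**Theorem 7.** *For small $\sigma$, the objective of Example 2 is convex on $Q$, and the data satisfy (4) with $M=1$. For every $p\in\sigma Q$,*

$$\ell(p)\ge c\log^{s(n-1)}(1/\sigma),\qquad\kappa_\sigma(p)\ge c\log^{sn}(1/\sigma),$$

*where $c>0$ depends only on $n$ and $s$.*

*Proof.* We use throughout that any fixed power of $N$ times any positive power of $\sigma$ tends to zero.

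*Regularity.* On $Q$, the derivatives of order $k\ge1$ of $f_d$ are at most $na_0N^k$, where $a_0=(16N^2)^d\sigma^{1/3}$. The function $T$ is a polynomial of degree four in $z$. Its coefficients are trigonometric polynomials of size $O(N^4)$ with frequencies at most $4N$. Its derivatives of order $k$ are therefore at most $CN^4(4N)^k$.

Thus the derivatives of $f$ of order $k$ are at most $\sigma^{1/4}(4N)^k$. The inequality $t^k\le k!\exp t$, with $t=\log(1/\sigma)/(4s)$, bounds this by $(k!)^s$.

*Convexity.* Differentiation gives

$$T_z=N\left[\sin Nz+(1-\cos Nz)w+w^3\right],$$

$$T_{zz}=N^2(1+w\sin Nz+3w^2)\ge\tfrac{11}{12}N^2.$$

The other derivatives of $T$ of orders one and two are bounded on $Q$ by a fixed power of $N$. Hence the Hessian form of $f$ at $(h,h_z)$ is at least

$$\tfrac14\sigma^{1/3}|h|^2+\sigma^{2/3}\left(\tfrac12N^2h_z^2-N^C|h|^2\right),$$

which is positive definite.

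*The path.* For $x_0\in[1/4,3/4]$, minimize the perturbed objective over the corresponding slice of $Q$. On the faces $x_j=\pm1$ and $z=\pm1$, the outward derivative of $f$ exceeds $\sigma$. So the minimizer is interior and depends smoothly on $x_0$.

Along this curve, $|\partial_jf_d|\le\sigma+\sigma^{2/3}N^C\le a_d/32$ for $j\ge1$. Lemma 2 and (13) apply, so the curve is central with $\mu\ge a_0/32\ge\sigma$. Stationarity in $z$ reads

$$\sin Nz+(1-\cos Nz)w+w^3=q, \tag{14}$$

where $q=-p_z/(N\sigma^{2/3})$ is constant and $|q|\le\sigma^{1/3}$.

The last two terms on the left have the same sign, so $|w|\le2$ and $|z-\frac12\sin Nx_d|\le2/N$. As in Lemma 2, $z$ has at least $(N/8)^{n-1}$ sweeps, nested in those of $x_d$. This proves the bound on $\ell(p)$.

*The turns.* Parameterize $\Gamma(p)$ by arc length. Differentiating (14) gives

$$(1+w\sin Nz+3w^2)\,\dot z=\tfrac N2\cos(Nx_d)\,(1-\cos Nz+3w^2)\,\dot x_d. \tag{15}$$

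Fix a sweep of $z$. When $Nz$ is an even multiple of $\pi$, (14) gives $w^3=q$. Then (15) gives $|\dot z|\le\frac32N\sigma^{2/9}=o(1)$.

When $Nz$ is an odd multiple of $\pi$, we have $2w+w^3=q$, so $w=o(1)$. Also $|z|\le1/4$ forces $|\cos Nx_d|\ge0.8$. Hence (15) gives $\dot x_d=O(1/N)$.

At the same point, for $1\le j\le d$, we have $|x_j|\le1/4$ because the sweeps are nested. By (12), $|\cos Nx_{j-1}|\ge3/4$. The entry $\partial_j\partial_{j-1}f$ therefore has absolute value at least $a_jN/4$, while the other entries in row $j$ of the Hessian are $O(a_j)$. Differentiating $\partial_jf=-p_j$ yields $\dot x_{j-1}=O(1/N)$. Differentiating (13) yields $\dot\mu=o(1)$. As the tangent is a unit vector, $|\dot z|=1-o(1)$.

The tangent thus turns by at least one radian between the first visits of $Nz$ to consecutive multiples of $\pi$. This happens at least $N/8$ times in each sweep, so $\kappa_\sigma(p)\ge(N/8)^n$. □

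*Additional notes.* The examples depend on $\sigma$. They show that Theorems 3 and 5 are optimal as bounds over classes of programs, not for each single program.

For $C^k$ objectives and affine constraints, Theorems 3, 4 and 6 place the optimal exponent of $1/\sigma$ between

$$\tfrac12\left(1-(1-2/k)^{n-1}\right)\qquad\text{and}\qquad\min\left\{\frac12,\ \frac{n-1}{k-1}\right\}.$$

These numbers agree for $k=2$. Their ratio tends to one if either $n$ or $k$ grows while the other is fixed. We have not determined the exponent for $2<k<\infty$.

## 7. Complexity results

A central point of (1) with $\mu=\sigma=\varepsilon$ solves the unperturbed problem over $Q$ to accuracy $(m+2n)\varepsilon$. Under (3) and (4), if the path stays in $Q$, Theorem 5 shows that the curve leading to this point has expected length and total curvature polynomial in $\log(1/\varepsilon)$, for fixed $n$ and $m$. The infinite sequence of turns that defeats the idealized method of [12, §7] is thus removed by a perturbation of the order of the accuracy sought.

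This is a geometric statement, not an iteration bound. We close with an iteration bound for a concrete method. It is polynomial in $1/\sigma$ rather than polylogarithmic, but it is also polynomial in $n$ and needs only three derivatives.

Let $\mathcal K$ be a convex body in the Euclidean unit ball, and now let $B$ be any $\nu$-self-concordant barrier for $\mathcal K$, with $\nu\ge1$. Let $f$ be convex and $C^3$ near $\mathcal K$, with $\|D^3f\|\le L$ on $\mathcal K$. No relation between $f$ and $B$ is assumed. Put

$$\Phi_t(x)=t(f(x)+p^\top x)+B(x),\qquad\beta(x,t)=1+tL\,\|\nabla^2\Phi_t(x)^{-1}\|^{3/2}.$$

The method uses a small absolute constant $\theta>0$. It starts at the minimizer $x^0$ of $B$, with $t_0=\theta/(2(G+L))$ and $G=|\nabla f(x^0)|+\sigma\sqrt n$. While $t<2\nu/\varepsilon$, it performs

$$t_+=t\left(1+\frac{\theta}{\beta(x,t)\sqrt\nu}\right),\qquad x_+=x-\nabla^2\Phi_{t_+}(x)^{-1}\nabla\Phi_{t_+}(x).$$

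**Theorem 8.** *Under these assumptions, for $0<\varepsilon\le G$, the method returns an $\varepsilon$-minimizer of $f(x)+p^\top x$ on $\mathcal K$. Its expected number of Newton steps is*

$$O\left(\sqrt\nu\left(1+\frac{nL}\sigma\right)\log\frac{2\nu(G+L)}\varepsilon\right),$$

*with an absolute implied constant.*

*Proof.* Fix an iterate $(x,t)$ and write $\beta=\beta(x,t)$. Let $\|\cdot\|$ and $\|\cdot\|_*$ be the primal and dual norms defined by $\nabla^2\Phi_t(x)$.

Suppose that $\|x'-x\|\le10\theta/\beta$ and $t\le t'\le t_+$. Then $x'\in\operatorname{int}\mathcal K$, and $\nabla^2\Phi_{t'}(x')$ is within a factor $1+O(\theta)$ of $\nabla^2\Phi_t(x)$. For the barrier term this follows from self-concordance [20]. For the objective it follows from

$$t\,|h^\top(\nabla^2f(x')-\nabla^2f(x))h|\le tL\,|x'-x|\,|h|^2\le\beta\,\|x'-x\|\,\|h\|^2.$$

In particular, $\beta(x',t')=(1+O(\theta))\beta$.

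We claim that $\|\nabla\Phi_t(x)\|_*\le\theta/\beta$ at every iterate. Dikin ellipsoids lie in the unit ball, so $\nabla^2B\succeq I$, and the claim holds at the start. Assume it at $(x,t)$. We have $\|\nabla B(x)\|_*\le\sqrt\nu$ and

$$\nabla\Phi_{t'}=(t'/t)\nabla\Phi_t-(t'/t-1)\nabla B.$$

Hence $\|\nabla\Phi_{t'}(x)\|_*\le3\theta/\beta$ for $t'\in[t,t_+]$. The Newton step therefore has norm at most $3\theta/\beta$ and leaves a gradient of dual norm $O(\theta^2)/\beta$. For small $\theta$ this proves the claim at $(x_+,t_+)$.

The same estimates show that $\Phi_{t'}(x')>\Phi_{t'}(x)$ when $\|x'-x\|=10\theta/\beta$. So the minimizer $x(t')$ of $\Phi_{t'}$ lies inside this sphere. This has two consequences.

First, by convexity, the objective at $x$ exceeds that at $x(t)$ by at most $10\theta(\theta+\sqrt\nu)/t\le\nu/t$. The point $x(t)$ is itself $\nu/t$-optimal, because $\nabla B(x(t))^\top(y-x(t))\le\nu$ for $y\in\mathcal K$ [20]. This justifies the stopping rule.

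Second, $\beta(x(t'),t')\ge\beta/2$ on $[t,t_+]$. Since $\log(t_+/t)\ge\theta/(2\beta\sqrt\nu)$, the number of steps is at most

$$\frac{4\sqrt\nu}\theta\int_{t_0}^{4\nu/\varepsilon}\beta(x(t),t)\,\frac{dt}t.$$

Finally, $\nabla^2\Phi_t\succeq I$ gives

$$\beta(x,t)\le1+L\operatorname{tr}\left(\nabla^2f(x)+t^{-1}\nabla^2B(x)\right)^{-1}.$$

Lemma 1, applied to $f+B/t$, yields $\mathbb E\,\beta(x(t),t)\le1+nL/\sigma$ for every $t$. Integration completes the proof. □

Without perturbation, the same argument gives only $\beta\le1+tL$, and a bound of order $1/\varepsilon$. Averaging restores the logarithmic dependence on the accuracy.
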